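# Noise-induced convergence to Nash equilibrium in populations of dual averaging learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study continuous-time dual averaging when each role of a game is filled by $M$ agents whose gradient observations carry independent Brownian noise. The agents use arbitrary regularizers and arbitrary constant sensitivities. In zero-sum games, this scheme can cycle when there is no noise, and it can drift away from equilibrium when $M=1$. We show that noise and a large population together produce convergence. In every monotone game, strict or not, the current mean action of a large population approaches a Nash equilibrium, which is selected by the noise and does not depend on the agents' learning rules. In zero-sum games with an interior equilibrium, we prove a bound for all times and all population sizes: the long-run error is at most of order $M^{-1/3}$, up to a logarithmic factor. We also prove that the exponent $1/3$ is optimal, so the central limit rate $M^{-1/2}$ fails.**

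## I. Introduction

This paper concerns agents who learn to play a continuous game from noisy observations of their payoff gradients. Each agent follows Nesterov's dual averaging method [2]: she adds up her observations, multiplies the sum by a sensitivity parameter, and maps the result to her action set.

Mertikopoulos and Staudigl [1] proved that, with exact feedback, this process converges to variationally stable equilibria. They also showed that Brownian noise destroys convergence, and they recovered it for time averages by letting the sensitivities vanish. Without strict stability, the situation is worse. In zero-sum games with an interior equilibrium, the noiseless dynamics are recurrent [3], and noise pushes play away from equilibrium [4, 5].

These results assign one agent to each role of the game. In Nash's mass-action interpretation [6], each role is filled by a population, and an equilibrium describes what the population does on average. Its members face the same payoffs but have their own observations, and there is no reason for them to share a regularizer or a sensitivity schedule. This leads to our question: *can a population of untuned learners reach equilibrium in games where a single learner per role fails, both with and without noise?*

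### A. Outline of results

Sections II and III describe the model, which is the stochastic scheme of [1] with $M$ agents per role. We check there that a large population does not help if its members receive exact feedback, or if they pool their observations.

Section IV shows that independent noise changes the outcome. Theorem 1 gives convergence of the population's current mean action in all monotone games and all variationally stable games, over horizons that grow with $M$. In nondegenerate zero-sum games, there is no restriction on the horizon. For zero-sum games with an interior equilibrium, Theorem 2 gives

$$\mathbb E\|\bar X(t)-x^*\|^2=\mathcal O\Big(t^{-\alpha}+\big(M^{-1}\log 2M\big)^{2/3}\Big)\quad\text{for every }\alpha<1/2,$$

and Theorem 3 shows that the exponent $2/3$ cannot be improved. None of these theorems uses time averaging, optimism or a vanishing parameter.

### B. Related work

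For dual averaging with persistent noise, the guarantees of [1, 7] concern time averages. Even in $2\times2$ games, a broad class of regret-optimal rules cannot converge almost surely [8]. Convergence of actual play in merely monotone games has been obtained with modified algorithms and prescribed parameter schedules [9, 10]. For populations, dual averaging with a vanishing learning rate converges in strictly monotone games [11]. Stochastic fictitious play converges to a perturbed equilibrium in zero-sum games [12], and versions with heterogeneous beliefs are studied in [13]. Hopkins [14] observed that aggregate learning can differ qualitatively from individual learning.

Our proofs borrow several ideas. Accumulated noise was used as a perturbation for online learning in [15], and the equivalence between Gaussian perturbation and regularization is developed in [16]. The selection of a solution by a vanishing regularization is classical [17], and the use of a Fenchel coupling follows [1]. Controlling a singular particle system through its entropy and Fisher information is the method of [18]. The exponent $1/3$ comes from the same balance of fluctuations as in cube-root asymptotics [19].

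The main new step is to show that the Fisher information of the agents' scores exceeds an explicit Gaussian term by very little. This permits an approximate Gaussian integration by parts at arbitrarily late times, although the dynamics are not contractive.

## II. Preliminaries

A game $\mathcal G$ has roles $i=1,\dots,N$ and compact convex action sets $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior. A simplex is viewed inside its affine hull. We write $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^n$, and we denote the support function of $\mathcal X$ by

$$\phi_0(y)=\max_{x\in\mathcal X}\langle y,x\rangle .$$

The payoffs $u_i$ have individual gradients $v_i=\nabla_{x_i}u_i$, and $v=(v_i)_i$ is assumed Lipschitz. The set of Nash equilibria is $\mathcal X^*$. All norms are Euclidean.

**Definition 1.** The game is *monotone* if $\langle v(x')-v(x),x'-x\rangle\le0$ for all $x,x'\in\mathcal X$. A state $p$ is *variationally stable* if $\langle v(x),x-p\rangle<0$ for all $x\ne p$.

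Unlike [1], we do not require monotonicity to be strict. In a monotone game, $\mathcal X^*$ is nonempty, compact and convex. By Minty's lemma [20], it is the zero set of the continuous function

$$\operatorname{Gap}(x)=\max_{p\in\mathcal X}\langle v(p),p-x\rangle\ge0 .$$

A variationally stable state is the unique Nash equilibrium [1, Prop. 3]. In both cases,

$$\langle v(x),x-p\rangle\le0\qquad\text{for all }x\in\mathcal X,\ p\in\mathcal X^*. \tag{1}$$

**Definition 2.** The game is *zero-sum* if $v(x)=Ax+a$ with $A^\top=-A$. A zero-sum game is *nondegenerate* if it has an interior equilibrium, or if $\mathcal X$ is a polytope and the equilibrium is unique.

This covers bilinear two-player zero-sum games and networks of such games. Almost every zero-sum matrix game is nondegenerate.

**Example 1** (Matching Pennies). Here $\mathcal X=[-1,1]^2$ and $u_1=-u_2=x_1x_2$. Thus $v(x)=(x_2,-x_1)$, and the unique equilibrium is $0$.

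In a zero-sum game, $\operatorname{Gap}(x)=\phi_0(v(x))-\langle a,x\rangle$. If there is an interior equilibrium and we place it at the origin, then for some $r_0>0$,

$$v(x)=Ax,\qquad \phi_0(y)\ge r_0\|y\|,\qquad \mathcal X^*=\mathcal X\cap V^\perp,\quad V:=\operatorname{im}A. \tag{2}$$

Every nondegenerate zero-sum game satisfies

$$\|v(x)-v(p)\|\le C\operatorname{Gap}(x)\qquad\text{for all }x\in\mathcal X,\ p\in\mathcal X^*. \tag{3}$$

In the interior case, this follows from (2). In the polytope case, $\operatorname{Gap}$ is convex and piecewise affine with a unique zero.

## III. Dual averaging in a population

### A. The dynamics

Each role $i$ is filled by agents $k=1,\dots,M$. Agent $(i,k)$ has a constant sensitivity $\eta_i^k>0$ and a continuous, strongly convex regularizer $h_i^k$ on $\mathcal X_i$, normalized by $\min h_i^k=0$. Her mirror map is $Q_i^k(y)=\arg\max_{x\in\mathcal X_i}\{\langle y,x\rangle-h_i^k(x)\}$. Play follows

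$$dY_i^k=v_i(\bar X)\,dt+\sigma_i\,dW_i^k,\qquad X_i^k=Q_i^k(\eta_i^kY_i^k),\qquad \bar X=\frac1M\sum_{k=1}^MX^k, \tag{PDA}$$

where $X^k=(X_i^k)_i$. The $W_i^k$ are independent standard Wiener processes, and $\sigma=\operatorname{diag}(\sigma_i)$ is a constant invertible matrix. We take $Y(0)=0$, since another initial score amounts to adding an affine term to the regularizer.

The system (PDA) is the scheme (SDA) of [1] for the $NM$-player game with payoffs $Mu_i(\bar x)$. If the $u_i$ are multilinear, $v_i(\bar x)$ is also the gradient of an agent's expected payoff under random matching. Throughout, the bar denotes an average over agents at a single instant.

We fix a number $\Lambda$ such that

$$\sum_i\max h_i^k/\eta_i^k\le\Lambda\qquad\text{for all }k. \tag{4}$$

The letters $c,C$ denote positive constants that depend only on $\mathcal G$, $\sigma$ and $\Lambda$. In particular, the sensitivities may be arbitrarily large.

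Let $\phi^k(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-\sum_ih_i^k(x_i)/\eta_i^k\}$. This function is convex, has a Lipschitz gradient and vanishes at $0$. Moreover, $X^k=\nabla\phi^k(Y^k)$ and

$$\phi_0(y)-\Lambda\le\phi^k(y)\le\langle y,\nabla\phi^k(y)\rangle\le\phi_0(y). \tag{5}$$

### B. Exact and pooled feedback

**Proposition 1.** *Let $\mathcal G$ be zero-sum with an interior equilibrium, and run* (PDA) *with $\sigma=0$. For every $M$, if $\bar X(0)\notin\mathcal X^*$, then $\bar X(t)$ stays bounded away from $\mathcal X^*$.*

*Proof:* Use the coordinates (2). All scores equal the same vector $y(t)\in V$. The coercive function $\bar\phi=M^{-1}\sum_k\phi^k$ satisfies $\frac{d}{dt}\bar\phi(y)=\langle A\bar X,\bar X\rangle=0$. Also, $\nabla\bar\phi(y)\in\mathcal X^*$ if and only if $y$ minimizes $\bar\phi$ on $V$. Hence $y(t)$ remains in a compact level set that contains no such point. ∎

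Averaging observations, in the spirit of the variance reduction of [21], does not help either. Identical agents who pool their signals behave as one agent with volatility $\sigma/\sqrt M$, so the negative results of [4] apply for every $M$.

## IV. Learning under independent noise

### A. The selected equilibrium

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and define

$$\psi(z)=\mathbb E\,\phi_0(z+\sigma\xi),\qquad G(x)=\inf_{z}\{\psi(z)-\langle z,x\rangle\}.$$

The function $\psi$ is convex with a Lipschitz gradient. Therefore $G$ is strongly concave and upper semicontinuous, and $0\le G\le\psi(0)$ on $\mathcal X$. For $\mathcal X=[0,1]$ and $\sigma=1$, it is the Gaussian isoperimetric function. In a game that is monotone or has a variationally stable state, we set

$$x^*=\arg\max_{x\in\mathcal X^*}G(x).$$

The intuition is as follows. At time $t$, the scores form a Gaussian cloud of width $\sqrt t$ around $y(t)=\int_0^tv(\bar X)\,ds$. On this scale the regularizers are negligible, so $\bar X(t)\approx\nabla\psi(y(t)/\sqrt t)$. The population therefore resembles one noiseless learner with regularizer $-G$ and sensitivity $t^{-1/2}$.

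### B. Convergence analysis

We first record that the noise supplies the ergodic rate $t^{-1/2}$, which [1] obtains by tuning the sensitivities.

**Proposition 2.** *In every game, for all $p\in\mathcal X$, $t\ge1$ and $M\ge1$,*

$$\frac1t\int_0^t\mathbb E\langle v(\bar X(s)),p-\bar X(s)\rangle\,ds\le C\Big(\frac1{\sqrt t}+\frac1M\Big).$$

Our first main result concerns actual play.

**Theorem 1.** *Suppose that $\mathcal G$ is monotone or has a variationally stable state. Then*

$$\mathbb E\|\bar X(t)-x^*\|^2\to0\qquad\text{as }t\to\infty\text{ and }M\to\infty,$$

*uniformly over regularizers and sensitivities satisfying* (4), *in each of the following cases:*

*(a) $t/M^2\to0$;*

*(b) $\mathcal G$ is zero-sum and $(\log t)/M\to0$;*

*(c) $\mathcal G$ is zero-sum and nondegenerate, with no relation between $t$ and $M$.*

Part (a) includes the continuum limit, in which $M\to\infty$ first and $t\to\infty$ afterwards. Part (c) says that the two limits may be exchanged.

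Individuals need not approach $x^*$. Suppose that $\mathcal X$ is a polytope. By (5), if one vertex leads all others by $t^{1/4}$ under the score $Y^k$, then $X^k$ is within $\mathcal O(t^{-1/4})$ of that vertex. For the remaining indices $k$, the vector $W^k(t)/\sqrt t$ lies in one of finitely many slabs of fixed direction and width $\mathcal O(t^{-1/4})$. Their fraction vanishes by the Glivenko–Cantelli theorem. A mixed equilibrium is thus realized by agents who play almost pure actions, as in Harsanyi's purification [22].

### C. The cube-root law

We next give a quantitative result for the games of Proposition 1.

**Theorem 2.** *Let $\mathcal G$ be zero-sum with an interior equilibrium, and let $0<\alpha<1/2$. There is a constant $C_\alpha$, depending only on $\mathcal G,\sigma,\Lambda,\alpha$, such that for all $t\ge1$ and $M\ge1$,*

$$\mathbb E\|\bar X(t)-x^*\|^2\le C_\alpha\bigg[t^{-\alpha}+\Big(\frac{\log 2M}{M}\Big)^{2/3}\bigg].$$

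An average of $M$ independent actions has variance $\mathcal O(1/M)$. The long-run error of (PDA) is larger.

**Theorem 3.** *Consider Matching Pennies with $\sigma=I$. There are absolute constants $c,M_0>0$ such that, for all $M\ge M_0$ and all regularizers and sensitivities,*

$$\limsup_{t\to\infty}\mathbb E\|\bar X(t)\|^2\ge cM^{-2/3}.$$

The following heuristic explains the exponent. When $\bar X$ circles the equilibrium at distance $r$, about $Mr$ agents switch actions on each turn. Over one unit of logarithmic time, their noise changes the normalized energy of the cycle by about $\sqrt{r/M}$. Over the same period, the spreading of the scores removes an amount of order $r^2$. The two effects balance at $r=M^{-1/3}$.

## V. Conclusions and perspectives

Independent observation noise makes a large population of dual averaging learners approach equilibrium in games where exact feedback does not. It acts as a common vanishing sensitivity and selects the limit. In zero-sum games with an interior equilibrium, the worst-case long-run error is $M^{-1/3}$, up to a logarithmic factor.

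Three points remain open. We do not know whether the horizons in Theorem 1(a) and (b) are necessary. Our proofs use a constant, nondegenerate volatility, whereas [1] allows it to depend on the state. Finally, a logarithmic factor separates Theorems 2 and 3.

## Appendix A. Entropy analysis

The substitution $y\mapsto\sigma^{-1}y$, $x\mapsto\sigma^\top x$ preserves the pairing and all our hypotheses, so we take $\sigma=I$. Let $R=\max_{\mathcal X}\|x\|$, and let $L$ be the Lipschitz constant of $v$. We have $Y^k(t)=y(t)+W^k(t)$ with $y(t)=\int_0^tv(\bar X)\,ds$. The vector $Y=(Y^k)_k\in\mathbb R^{Mn}$ solves

$$dY=b(Y)\,dt+dW,\qquad b=(v(\bar X),\dots,v(\bar X)),$$

where $b$ is bounded and Lipschitz.

For a density $\rho$, let $\operatorname{Ent}(\rho)=-\int\rho\log\rho$ and $I(\rho)=\int\|\nabla\log\rho\|^2\rho$. We use two standard facts.

- **(F1)** For $t>0$, such a diffusion has a density $\rho_t$. Its entropy is finite and locally absolutely continuous, with derivative $\frac12I(\rho_t)+\mathbb E\operatorname{div}b(Y(t))$ for almost every $t$. This is de Bruijn's identity with drift; see [23].
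- **(F2)** If $Z$ has density $\rho$ on $\mathbb R^n$, then $I(\rho)\ge2\pi en\exp(-2\operatorname{Ent}(\rho)/n)$, which is Stam's inequality [24]. Comparison with a density proportional to $e^{-\beta\|z\|}$ also gives $\operatorname{Ent}(\rho)\le n\log(C\,\mathbb E\|Z\|)$.

Set $\Phi(Y)=M^{-1}\sum_k\phi^k(Y^k)$ and $m(t)=\mathbb E\Delta\Phi(Y(t))\ge0$. Since $Y(t)$ has a density, mollification shows that Itô's formula holds in expectation for functions with a Lipschitz gradient. Hence, for all $p\in\mathbb R^n$,

$$\mathbb E[\Phi(Y(t))-\langle y(t),p\rangle]=\int_0^t\mathbb E\langle v(\bar X),\bar X-p\rangle\,ds+\frac12\int_0^tm\,ds. \tag{6}$$

Taking $t=1$ gives $\int_0^1m\le C$.

Let $U^k=Y^k-\bar Y=W^k-\bar W$. Then $U=(U^k)_k$ is the orthogonal projection of $Y$ onto a subspace of dimension $(M-1)n$. On that subspace, it is Gaussian with covariance $tI$. Define

$$J(t)=\mathbb E\|\nabla\log\rho_t(Y)+U/t\|^2=I(\rho_t)-(M-1)n/t. \tag{7}$$

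The equality follows from $\mathbb E\langle U,\nabla\log\rho_t\rangle=-(M-1)n$.

**Lemma 1.** *For almost every $t$, every bounded Lipschitz vector field $\zeta$ on $\mathbb R^{Mn}$ satisfies*

$$\mathbb E\operatorname{div}\zeta(Y)\le t^{-1}\mathbb E\langle\zeta(Y),U\rangle+\big(J(t)\,\mathbb E\|\zeta(Y)\|^2\big)^{1/2}. \tag{8}$$

*Consequently, for all $z\in\mathbb R^n$,*

$$m(t)\le t^{-1/2}\big[\psi(z)-\langle z,\mathbb E\bar X(t)\rangle\big]+R\sqrt{J(t)/M}. \tag{9}$$

*Proof:* Integration by parts gives $\mathbb E\operatorname{div}\zeta=-\mathbb E\langle\zeta,\nabla\log\rho_t\rangle$, and (8) follows from Cauchy–Schwarz. Now take $\zeta=\nabla\Phi=(X^k/M)_k$, for which $\|\zeta\|^2\le R^2/M$. We have

$$\langle X^k,U^k\rangle\le\phi_0(U^k+\sqrt t\,z)-\sqrt t\,\langle z,X^k\rangle .$$

Since $W^k=U^k+\bar W$ with $\bar W$ centered and independent of $U^k$, Jensen's inequality gives $\mathbb E\phi_0(U^k+\sqrt t\,z)\le\sqrt t\,\psi(z)$. ∎

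For $t\ge1$, define the accumulated error

$$\mathcal E(t)=t^{-1/2}\int_1^t\sqrt{J(s)/M}\,ds .$$

Taking $z=0$ in (9), we obtain

$$\int_0^tm\,ds\le C\sqrt t\,(1+\mathcal E(t)). \tag{10}$$

**Lemma 2.** *Let $1\le s\le t$.*

*(a) In every game, $M\mathcal E(t)^2\le C(\log 2Mt+\sqrt t+t/M)$.*

*(b) In a zero-sum game, $M\mathcal E(t)^2\le C\log 2Mt$.*

*(c) In a nondegenerate zero-sum game, $M\mathcal E(t)^2\le C\log 2M$, and*

$$\mathbb E\|\bar Y(t)-tv(x^*)\|\le C\sqrt t,\qquad\int_s^tJ\le n\log(t/s)+C\log 2M. \tag{11}$$

*Proof:* The map $Y\mapsto(\sqrt M\,\bar Y,U)$ is an isometry. Hence

$$S(t)=\operatorname{Ent}(\rho_t)-\tfrac12(M-1)n\log(2\pi et)$$

is the conditional entropy of $\sqrt M\,\bar Y$ given $U$. Similarly, $J$ is at least the corresponding conditional Fisher information. By (F1), (F2) and Jensen's inequality,

$$\dot S=\tfrac12J+\mathbb E\operatorname{div}b,\qquad J\ge2\pi en\,e^{-2S/n}. \tag{12}$$

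Conditioning reduces entropy, so for every deterministic $w$,

$$S(t)\le n\log\big(C\sqrt M\,\mathbb E\|\bar Y(t)-w\|\big). \tag{13}$$

In particular, $S(t)\le C\log 2Mt$. Note also that $M\mathcal E(t)^2\le\int_1^tJ$ by Cauchy–Schwarz.

(a) Almost everywhere, $\operatorname{div}b$ is the divergence at $w=0$ of the map $w\mapsto v(M^{-1}\sum_k\nabla\phi^k(Y^k+w))$. Computing it in an eigenbasis of the positive semidefinite matrix $M^{-1}\sum_k\nabla^2\phi^k(Y^k)$ gives $|\operatorname{div}b|\le L\Delta\Phi$. By (9) with $z=0$ and Young's inequality,

$$\dot S\ge\tfrac12J-Lm\ge\tfrac14J-C(t^{-1/2}+1/M). \tag{14}$$

On $[1/2,1]$, the function $P=e^{2S/n}$ therefore satisfies $\dot P\ge\pi e-CP$. It follows that $S(1)\ge-C$. Integrating (14) over $[1,t]$ proves (a).

(b) Here $\operatorname{div}b=M^{-1}\sum_k\operatorname{tr}(A\nabla^2\phi^k)=0$. By (12), $\dot P\ge2\pi e$, so

$$S(t)\ge\tfrac n2\log(2\pi et),\qquad\int_s^tJ=2(S(t)-S(s)). \tag{15}$$

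This proves (b).

(c) Let $\hat x=t^{-1}\int_0^t\bar X\,ds$. Then $y(t)=tv(\hat x)$, and

$$t\operatorname{Gap}(\hat x)=\phi_0(y(t))-\int_0^t\langle v(\bar X),\bar X\rangle\,ds.$$

By (5), $\mathbb E\phi_0(y(t))\le\mathbb E\Phi(Y(t))+C\sqrt t$. Combining (3), (6) and (10) gives

$$\mathbb E\|\bar Y(t)-tv(x^*)\|\le C\sqrt t\,(1+\mathcal E(t)).$$

Fix $T\ge1$ and put $K=1+\max_{[1,T]}\mathcal E<\infty$. For $1\le s\le t\le T$, (13) and (15) yield

$$\int_s^tJ\le n\log(t/s)+C\log 2MK .$$

Apply Cauchy–Schwarz on each interval $[2^{-j-1}t,2^{-j}t]\cap[1,t]$ and sum over $j$. The result is $\mathcal E(t)\le C\sqrt{M^{-1}\log 2MK}$. Thus $K\le1+C\sqrt{\log 2K}$, which bounds $K$ independently of $T$ and $M$. All claims follow. ∎

*Proof of Proposition 2:* For $p\in\mathcal X$, the left side of (6) is at least $-\Lambda$, by (5). By (10) and Lemma 2(a), $\int_0^tm\le C(\sqrt t+t/M)$. Rearranging (6) gives the claim. ∎

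## Appendix B. Convergence analysis

If $\varphi$ is convex and $R$-Lipschitz, its Gaussian average has Hessian $\mathbb E[\nabla\varphi(z+\xi)\xi^\top]$, of norm at most $R$. In particular, $\nabla\psi$ is $R$-Lipschitz. The Fenchel coupling of $-G$ therefore satisfies

$$F(p,z):=\psi(z)-\langle z,p\rangle-G(p)\ge\frac1{2R}\|\nabla\psi(z)-p\|^2. \tag{16}$$

For fixed $t$, the vectors $\xi^k=W^k(t)/\sqrt t$ are independent standard Gaussians. Put

$$\Psi(z)=\frac1{M\sqrt t}\sum_k\phi^k\big(\sqrt t\,(z+\xi^k)\big),\qquad z_t=y(t)/\sqrt t .$$

Then $\Phi(Y(t))=\sqrt t\,\Psi(z_t)$ and $\bar X(t)=\nabla\Psi(z_t)$.

*Proof of Theorem 1:* In each of the three cases, $\mathcal E(t)\to0$ by Lemma 2.

*Step 1: Time averages.* Let $\chi(s)=s^{-1}\int_0^s\mathbb E\bar X$. We claim that $\operatorname{dist}(\chi(s),\mathcal X^*)\to0$ as $s,M\to\infty$.

In a monotone game, $\langle v(p),p-x\rangle\le\langle v(x),p-x\rangle$. Proposition 2 then gives $\operatorname{Gap}(\chi(s))\le C(s^{-1/2}+1/M)$, and the claim follows by compactness. In the variationally stable case, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\|x-x^*\|\le\varepsilon+C_\varepsilon\langle v(x),x^*-x\rangle$ on $\mathcal X$. Proposition 2 again gives the claim.

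Integration by parts shows that

$$\tilde x(t):=\frac1{2\sqrt t}\int_0^t\frac{\mathbb E\bar X(s)}{\sqrt s}\,ds=\frac{\chi(t)}2+\frac1{4\sqrt t}\int_0^t\frac{\chi(s)}{\sqrt s}\,ds .$$

This is a convex combination of the $\chi(s)$ in which every bounded time interval has vanishing weight. Since $\mathcal X^*$ is convex, $\operatorname{dist}(\tilde x(t),\mathcal X^*)\to0$. Upper semicontinuity of $G$ then gives

$$\limsup G(\tilde x(t))\le G(x^*). \tag{17}$$

*Step 2: The energy at time $t$.* Integrate (9) over $[1,t]$. The bracket in (9) is nonnegative, so its integral may be extended to $[0,t]$. Taking the infimum over $z$ gives

$$\frac1{2\sqrt t}\int_0^tm\le G(\tilde x(t))+Ct^{-1/2}+C\mathcal E(t).$$

By (1), (6) and (17), it follows that

$$\mathbb E[\Psi(z_t)-\langle z_t,x^*\rangle]\le G(x^*)+o(1). \tag{18}$$

*Step 3: Actual play.* Let $\delta_0=\sup_z|\Psi(z)-\psi(z)|$. For every $z$, the function $\phi_0(z+\cdot)$ is $R$-Lipschitz. By (5), $\delta_0$ is therefore at most $\Lambda/\sqrt t$ plus $R$ times the 1-Wasserstein distance between the empirical law of the $\xi^k$ and the Gaussian law. Hence $\mathbb E\delta_0\to0$.

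Now (18) gives $\mathbb EF(x^*,z_t)\to0$. Since $z_t$ minimizes $\Psi-\langle\cdot,\bar X(t)\rangle$, we also have $F(\bar X(t),z_t)\le2\delta_0$. By (16),

$$\mathbb E\|\bar X(t)-x^*\|^2\le4R\,\mathbb E\big[F(x^*,z_t)+F(\bar X(t),z_t)\big]\to0 .\qquad∎$$

## Appendix C. The upper bound

We work in the coordinates (2), so that $z_t\in V$. The Hessian of $\psi$ is positive definite. Indeed, for $w\neq0$, the derivative $\partial_w^2\psi$ is the Gaussian average of the nonnegative measure $\partial_w^2\phi_0$, which is nonzero because $\phi_0$ is coercive.

Let $z^*$ minimize $\psi$ on $V$. Then $\nabla\psi(z^*)\in\mathcal X^*$, and every $x\in\mathcal X^*$ satisfies $G(x)\le\psi(z^*)=G(\nabla\psi(z^*))$. Hence $x^*=\nabla\psi(z^*)$.

For fixed $t\ge1$, let $\hat z$ minimize $\Psi$ on $V$, and write

$$x^k(z)=\nabla\phi^k\big(\sqrt t\,(z+\xi^k)\big),\qquad f(z)=\Psi(z)-\Psi(\hat z),\qquad\ell=M^{-1}\log 2M .$$

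**Lemma 3.** *There is a random variable $\delta\ge0$ with $\mathbb E\delta^2\le C(\ell+1/t)$ such that $\|\hat z-z^*\|+\|\bar\xi\|\le C\delta$ and, simultaneously for all $z\in V$,*

$$\|\nabla\Psi(z)-x^*\|+\frac1M\sum_k\|x^k(z)-x^k(\hat z)\|^2\le C\big(\sqrt{f(z)}+\delta\big). \tag{19}$$

*Proof:* Let $\varphi^k(u)=\phi^k(\sqrt t\,u)/\sqrt t$. This function is convex and $R$-Lipschitz, and $|\varphi^k-\phi_0|\le\Lambda/\sqrt t$. Gaussian integration by parts gives $\|\mathbb Ex^k(z)-\nabla\psi(z)\|\le\Lambda/\sqrt t$.

Next, consider the oscillation $o^k(z,r)=\sup_{\|w\|\le r}\|x^k(z+w)-x^k(z)\|$. The function

$$\beta(w)=\varphi^k(z+\xi^k+w)-\varphi^k(z+\xi^k)-\langle x^k(z),w\rangle$$

is convex and nonnegative, and $\mathbb E\beta(w)\le R\|w\|^2/2$. By convexity,

$$r\,o^k(z,r)\le\max_{\|w\|\le2r}\beta(w)\le\sum_{j,\pm}\beta(\pm2\sqrt n\,r\,e_j),$$

where $(e_j)$ is the standard basis. Thus $\mathbb Eo^k(z,r)\le Cr$.

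Take a $1/M$-net of $B=\{z\in V:\|z-z^*\|\le1\}$ with at most $(3M)^n$ points. For $z,z'$ in the net, consider the averages over $k$ of $x^k(z)$, of $o^k(z,1/M)$ and of $\|x^k(z)-x^k(z')\|$. Let $\delta_1$ be the largest deviation of any of them from its mean. The summands are bounded and independent, so Hoeffding's inequality gives $\mathbb E\delta_1^2\le C\ell$. Set

$$\delta=\delta_1+M^{-1}+t^{-1/2}+\|\bar\xi\|+\Big|\frac1M\sum_k\|\xi^k\|-\mathbb E\|\xi\|\Big| .$$

This has the required second moment. For all $z,z'\in B$,

$$\|\nabla\Psi(z)-\nabla\psi(z)\|\le C_1\delta,\qquad\frac1M\sum_k\|x^k(z)-x^k(z')\|\le C(\|z-z'\|+\delta). \tag{20}$$

Let $\mu>0$ be a modulus of strong convexity of $\psi$ on $B$. If $C_1\delta>\mu/4$, then (19) holds because its left side is bounded. Also, coercivity and $\Psi(\hat z)\le\Psi(0)$ give $\|\hat z-z^*\|\le C(1+M^{-1}\sum_k\|\xi^k\|)\le C\delta$.

Suppose instead that $C_1\delta\le\mu/4$. By (20), every $z\in B$ satisfies

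$$\Psi(z)-\Psi(z^*)\ge\tfrac\mu2\|z-z^*\|^2-C_1\delta\|z-z^*\| .$$

By convexity, the left side is at least $\mu/4$ on $V\setminus B$. Hence $\hat z\in B$ and $\|\hat z-z^*\|\le C\delta$. For $z\in V\setminus B$, we have $f(z)\ge\mu/4$, so (19) is immediate. For $z\in B$, the last display gives $\|z-z^*\|\le C(\sqrt{f(z)}+\delta)$. Then (19) follows from (20) and the boundedness of $\mathcal X$. ∎

*Proof of Theorem 2:* Define

$$\Phi_*(Y)=\min_{w\in V}\Phi(Y^1+w,\dots,Y^M+w).$$

This function is convex. It is also semiconcave, as a minimum of uniformly semiconcave functions, so its gradient is Lipschitz. At $Y(t)$, that gradient is $(\hat X^k/M)_k$, where $\hat X^k=x^k(\hat z)$. The mean $\hat X=\nabla\Psi(\hat z)$ of these actions lies in $V^\perp$. Therefore

$$\langle b,\nabla(\Phi-\Phi_*)\rangle=\langle A\bar X,\bar X-\hat X\rangle=0 .$$

Put $D(t)=\mathbb Ef(z_t)$, so that $\mathbb E(\Phi-\Phi_*)(Y(t))=\sqrt t\,D(t)$, and put $d(t)=\ell+1/t$. Itô's formula, (8) and (19) give, for almost every $t\ge1$,

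$$\frac{d}{dt}\big(\sqrt t\,D\big)\le\frac1{2t}\,\mathbb E\frac1M\sum_k\langle X^k-\hat X^k,U^k\rangle+C\sqrt{J/M}\,(D+d)^{1/4}. \tag{21}$$

To bound the first term, write $U^k=\sqrt t\,(\hat z+\xi^k)-\sqrt t\,(\hat z+\bar\xi)$. By (5), $\langle X^k-\hat X^k,\sqrt t\,(\hat z+\xi^k)\rangle\le\Lambda$. Lemma 3 gives $\|\hat z+\bar\xi-z^*\|\le C\delta$ and $\|\bar X-\hat X\|\le C(\sqrt{f(z_t)}+\delta)$. Since $\langle\hat X,z^*\rangle=0$, we obtain

$$\frac1M\sum_k\langle X^k-\hat X^k,U^k\rangle\le\Lambda-\sqrt t\,\langle\bar X,z^*\rangle+C\sqrt t\,\big(\sqrt{f(z_t)}+\delta\big)\delta .$$

The linear term is a time derivative. Choose $w$ with $A^\top w=z^*$, and set $q(t)=\mathbb E\langle y(t),w\rangle$. Then $\dot q=\mathbb E\langle\bar X,z^*\rangle$. Moreover, $|q(t)|\le C\sqrt t$ by (11), because $v(x^*)=0$. Multiplying (21) by $\sqrt t$, we get

$$t\dot D+\tfrac12D\le-\tfrac12\dot q+Ct^{-1/2}+C\sqrt{(D+d)\,d}+C\sqrt{tJ/M}\,(D+d)^{1/4}.$$

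By Young's inequality, with constants now depending on $\alpha$,

$$t\dot D+\alpha D\le-\tfrac12\dot q+C\big[t^{-1/2}+\ell+(tJ/M)^{2/3}\big].$$

Multiply by $t^{\alpha-1}$ and integrate from $1$, noting that $D(1)\le C$. Since $\alpha<1/2$, the term $t^{-1/2}$ contributes $\mathcal O(1)$. So does $\dot q$, after integration by parts. The term $\ell$ contributes $\mathcal O(\ell t^\alpha)$. Finally, for $1\le s_1\le s_2\le2s_1$, Hölder's inequality and (11) give

$$\int_{s_1}^{s_2}\Big(\frac{sJ(s)}M\Big)^{2/3}\frac{ds}s\le\Big(\frac1M\int_{s_1}^{s_2}J\Big)^{2/3}\le C\ell^{2/3}.$$

Summing over dyadic intervals, the last term contributes $\mathcal O(\ell^{2/3}t^\alpha)$. Hence $D(t)\le C(t^{-\alpha}+\ell^{2/3})$. By (19), $\mathbb E\|\bar X(t)-x^*\|^2\le C(D(t)+d(t))$, which completes the proof. ∎

## Appendix D. The lower bound

*Proof of Theorem 3:* Fix a large $M$. For $\xi\in\mathbb R^{2M}$, write $\xi^k=z+U^k$ with $z=\bar\xi\in\mathbb R^2$, and let

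$$H(\xi)=\frac1M\sum_k\big(|\xi_1^k|+|\xi_2^k|\big).$$

Then $\nabla_zH$ is the mean action when every agent plays the sign of her score. Let $b_\infty=(v(\nabla_zH),\dots,v(\nabla_zH))$. This field is bounded and divergence-free.

*Step 1: A limit law.* Let $\nu_t$ be the law of $Y(t)/\sqrt t$. By (11), the averages $(\log T)^{-1}\int_1^T\nu_t\,dt/t$ are tight. Let $\nu$ be a weak limit along a sequence $T\to\infty$.

By (7), $I(\nu_t)=2(M-1)+tJ(t)$. Fisher information is convex and weakly lower semicontinuous, so (11) gives $I(\nu)\le2(M-1)+2$. In particular, $\nu$ has a density whose square root belongs to $H^1$.

Under $\nu$, the vector $U$ is standard Gaussian on its subspace. Write $g(z,U)^2$ for the conditional density of $z$ given $U$. The computation in (7) shows that

$$4\,\mathbb E_U\int\|\nabla_\xi g\|^2\,dz=I(\nu)-2(M-1)\le2. \tag{22}$$

By (5), $|X_i^k-\operatorname{sgn}Y_i^k|\le\Lambda/|Y_i^k|$. Since $\nu$ gives no mass to the coordinate hyperplanes,

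$$\limsup_{t\to\infty}\mathbb E\|\bar X(t)\|^2\ge\int\|\nabla_zH\|^2\,d\nu. \tag{23}$$

*Step 2: The density is constant along cycles.* For $\theta\in C_c^\infty(\mathbb R^{2M})$, Itô's formula gives

$$\frac{d}{dt}\mathbb E\theta(Y/\sqrt t)=t^{-1/2}\,\mathbb E\langle b(Y),\nabla\theta(Y/\sqrt t)\rangle+\mathcal O(1/t).$$

Multiplying by $t^{-1/2}$ and integrating by parts shows that $\int_1^T\mathbb E\langle b,\nabla\theta\rangle\,dt/t$ is bounded. Passing to the limit as in (23), we get $\int\langle b_\infty,\nabla\theta\rangle\,d\nu=0$. Because $b_\infty$ is divergence-free and does not move $U$, this means that $\langle b_\infty,\nabla_\xi g\rangle=0$ almost everywhere.

Let $z^0(U)$ be the coordinatewise median of the points $-U^k$. It is Lipschitz in $U$ and minimizes $H(\cdot,U)$; denote the minimum by $H_0(U)$. Let $\vartheta$ be the polar angle of $z-z^0$. On $\{H>H_0\}$, convexity bounds the radial derivative of $H$ locally away from zero. Hence $(H,\vartheta,U)$ are locally bi-Lipschitz coordinates there.

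In these coordinates, $\partial_\vartheta g=0$. Thus $g=\hat g(H,U)$ for some $\hat g\in H^1_{\rm loc}$, and the chain rule gives

$$\frac{\partial g}{\partial\xi_1^k}=\frac{\operatorname{sgn}\xi_1^k}{M}\,\partial_H\hat g(H,U)+\kappa_k(H,U) \tag{24}$$

for some functions $\kappa_k$.

*Step 3: Typical values of $U$.* From now on, all constants are absolute. Let $\varrho=M^{-3/4}$. Call $U$ *typical* if $\int\|\nabla_\xi g\|^2dz\le1$ and the following spacing condition holds: for $i=1,2$ and $\varrho\le r\le1$, each of the intervals $(z_i^0-r,z_i^0)$ and $(z_i^0,z_i^0+r)$ contains between $cMr$ and $CMr$ of the points $-U_i^k$.

The first condition has probability at least $1/2$, by (22). The second has probability tending to $1$. Indeed, the points are a translate of a Gaussian sample whose median lies in $[-1,1]$ with high probability, and Chernoff's bound applies to a grid of mesh $\varrho/3$ in $[-3,3]$. So $U$ is typical with probability at least $1/3$ when $M$ is large.

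Fix a typical $U$. For $4\varrho\le\|z-z^0\|\le1$, the spacing condition gives

$$\|\nabla_zH\|\asymp\|z-z^0\|,\qquad H-H_0\asymp\|z-z^0\|^2. \tag{25}$$

Let $\lambda_0=C_0\varrho^2$ with $C_0$ large, and let $\lambda_1=M^{-2/3}$. For $\lambda\in[\lambda_0,\lambda_1]$, the level curve $\{H=H_0+\lambda\}$ is a convex polygon. It lies between the circles about $z^0$ of radii $2c_0\sqrt\lambda$ and $C\sqrt\lambda$, for a constant $c_0>0$. We choose $C_0$ so that $c_0\sqrt{\lambda_0}\ge2\varrho$.

Equip this curve with the coarea measure, which is arc length divided by $\|\nabla_zH\|$. By (25), its total mass is of order $1$. Each of the two arcs on which $\pm(z_1-z_1^0)>c_0\sqrt\lambda$ has mass at least $c$.

At least $cM\sqrt\lambda$ indices $k$ satisfy $|z_1^0+U_1^k|<c_0\sqrt\lambda$. For each of them, $\xi_1^k$ has opposite signs on the two arcs. Whatever the value of $\kappa_k$, (24) then shows that $(\partial g/\partial\xi_1^k)^2$ has integral at least $cM^{-2}(\partial_H\hat g)^2$ over the curve. Write $\gamma(\lambda)=\hat g(H_0+\lambda,U)$. Summing over $k$ and using the coarea formula, we obtain

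$$\int_{\lambda_0}^{\lambda_1}\gamma'(\lambda)^2\sqrt\lambda\,d\lambda\le CM,\qquad\int_{\lambda_0}^{\lambda_1}\gamma(\lambda)^2\,d\lambda\le C. \tag{26}$$

*Step 4: The law cannot concentrate.* By (26) and Cauchy–Schwarz,

$$\sup_{[\lambda_0,\lambda_1]}\gamma\le C\lambda_1^{-1/2}+C\sqrt M\,\lambda_1^{1/4}\le CM^{1/3}.$$

For $\varepsilon\in(0,1)$, the conditional probability of $\{\lambda_0\le H-H_0\le\varepsilon\lambda_1\}$ is therefore at most $C\varepsilon$.

For the innermost region, note that $|\partial_{z_1}g|\le\sqrt M\,\|\nabla_\xi g\|$. The conditional density of $z_1$ is thus bounded by $\int|\partial_{z_1}(g^2)|\,dz\le2\sqrt M$. So $\{H-H_0<\lambda_0\}$ has conditional probability at most $C\sqrt M\varrho=CM^{-1/4}$.

Choose $\varepsilon$ small and then $M$ large. Given a typical $U$, we have $H-H_0>\varepsilon\lambda_1$ with probability at least $1/2$. On this event, $\|\nabla_zH\|^2\ge c\varepsilon\lambda_1$, by (25) and the monotonicity of $\partial_{z_i}H$ in $z_i$. Hence $\int\|\nabla_zH\|^2d\nu\ge cM^{-2/3}$, and (23) completes the proof. ∎
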